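# Overdispersion in High-dimensional Negative Binomial Regression: Sharp Thresholds for Easier Signal Detection

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask whether overdispersion always makes signals harder to detect in a negative binomial regression (NBR). It does not. With the design and all conditional means held fixed, the minimax testing risk can tend to zero for negative binomial responses and to one for Poisson responses. We determine when such a reversal is possible, over all designs and all alternatives. For arbitrarily weak signals of both signs, it is possible if and only if the baseline mean is below $1/2$. For one-sided signals, we give a necessary and sufficient condition in closed form: no pair of dispersions is reversed if the fold changes are at most $2$, and every pair is reversed if they may reach $1+\sqrt2$. As the first application, we find the exact asymptotic minimax risk under a Gaussian design, where overdispersion can help exactly when the mean is below the limit of $p/\{2(n+p)\}$. Second, we obtain a polynomial gain for sparse signals. Lastly, we show that overdispersion can help variable selection, although it never lowers the posterior entropy of the coefficient vector.

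## 1. Introduction

We consider regression with independent count responses $\{Y_i\}_{i=1}^n$ and a design matrix $\mathbf X=(X_1,\dots,X_n)^T\in\mathbb R^{n\times p}$. Under the logarithmic link,
$$\mathrm EY_i=\mu_i e^{X_i^T\beta},$$
where the baseline means $\mu_i$ are known. We call $e^{X_i^T\beta}$ the *fold change* of observation $i$. In a Poisson regression, the variance equals the mean. In a negative binomial regression (NBR) with a known dispersion parameter $\theta$, it equals $\mathrm EY_i+(\mathrm EY_i)^2/\theta$. Thus a smaller $\theta$ means more overdispersion, and $\theta=\infty$ is the Poisson case.

A negative binomial (NB) response is a Poisson response whose mean has been multiplied by independent gamma noise. This noise raises the variance and lowers the Fisher information, so one expects it to hide weak signals. The theory of Zhang and Jia (2022) for the elastic-net agrees with this expectation: their fixed-design tuning parameter, which sets their signal strength condition, carries a variance factor that increases with $1/\theta$. That is a sufficient condition for one procedure, however. We ask about the best procedure:

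*Can a signal be undetectable in a Poisson regression, and detectable in the NBR with the same design and the same means?*

To make this precise, we test $H_0:\beta=0$ against $H_1:\beta\in\mathcal B$, where $\mathcal B\subset\mathbb R^p$ is arbitrary. Global NB tests of this type are used for RNA-Seq data; see Rauschenberger et al. (2016). The minimax risk is
$$\mathcal R_\theta=\inf_\psi\Big\{\mathrm E_0\psi+\sup_{\beta\in\mathcal B}\mathrm E_\beta(1-\psi)\Big\}\in[0,1],$$
where $\psi$ ranges over all randomized tests.

**Definition 1.** Fix $0<\theta<\theta'\le\infty$, $\mu>0$, and a bounded interval $\Lambda\subset(0,\infty)$ containing $1$. Consider all sequences of problems $(n,p,\mathbf X,\mathcal B)$ with $\mu_i\equiv\mu$ and all fold changes in $\Lambda$. The pair $(\theta,\theta')$ is

- *ordered* on $(\mu,\Lambda)$ if $\mathcal R_\theta\to0$ implies $\mathcal R_{\theta'}\to0$ along every such sequence;
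- *reversed* on $(\mu,\Lambda)$ if $\mathcal R_\theta\to0$ and $\mathcal R_{\theta'}\to1$ along some such sequence.

In a reversal, the noisier data admit a consistent test, whereas no test on the cleaner data does asymptotically better than guessing.

**Contributions:**

- Kunisky (2021) compared exponential families with quadratic variance, including the NB, through the norm of the low-degree likelihood ratio. He measures signals in $z$-scores, so the mean shift grows with the noise, and he obtains a total order. We keep the means fixed and allow all tests. The order then depends on the baseline mean and the fold change, and we find its sharp thresholds $1/2$, $2$ and $1+\sqrt2$. Our risk comparisons are nonasymptotic and need no eigenvalue, correlation or sparsity condition.

- Guo (2012) differentiated the relative entropy between NB mixtures in the odds, with $\theta$ fixed. Jiao, Venkat and Weissman (2017) differentiated information measures in $\theta$, with the odds fixed. In both cases, data processing determines the sign. At a fixed mean, the derivative is a difference of these two terms, and it can have either sign. Our main technical result is a sharp inequality between them (Lemma 3).

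- Detection boundaries are known for linear regression (Ingster, Tsybakov and Verzelen (2010); Arias-Castro, Candès and Plan (2011)), binary regression (Mukherjee, Pillai and Lin (2015); Ma, Cai and Li (2021)) and Poisson means (Arias-Castro and Wang (2015)). Hung (2026) studies detection rates for generalized linear models under privacy constraints, including the role of the marginal law of the response. Under a Gaussian design, the effect of $\theta$ lies in the constant, so rates cannot answer our question. We obtain the exact limiting risk for Poisson and NB regressions.

Sections 2.1 and 2.2 present the likelihood ratios and their derivative in the dispersion. Section 2.3 reduces the question to one observation, and Sections 2.4 and 2.5 solve it for one-sided and for weak signals. Section 3 gives three applications. The main proofs are in Appendix S1, and the assisting lemmas are in Appendix S2.

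## 2. Comparison of high-dimensional NBRs

Throughout, $\theta<\theta'\le\infty$, and a prime marks a quantity computed under $\theta'$.

### 2.1 NB likelihood ratios

Write $(\theta)_y=\theta(\theta+1)\cdots(\theta+y-1)$. The distribution $\mathrm{NB}(\mu,\theta)$ has the mass function
$$p_0(y)=\frac{(\theta)_y}{y!}q^y(1-q)^\theta,\qquad q=\frac{\mu}{\theta+\mu}.$$
For $u>-1$, the likelihood ratio of $\mathrm{NB}(\mu(1+u),\theta)$ to $p_0$ is
$$\ell_u(y)=(1+qu)^{-\theta}r_u^{\,y},\qquad r_u=\frac{1+u}{1+qu}.$$
For $\theta=\infty$, we set $q=0$ and read $(1+qx)^{-\theta}$ as $e^{-\mu x}$.

Expand $\ell_u(y)=\sum_jh_j(y)u^j$ near $u=0$. The $h_j$ are the Meixner polynomials (Charlier polynomials if $\theta=\infty$), and $h_1(y)=(1-q)(y-\mu)$ is the usual score. The next lemma is classical; see Morris (1982).

**Lemma 1.** *Let $I_j=I_j(\theta,\mu)=(\theta)_jq^j/j!$, with $I_j(\infty,\mu)=\mu^j/j!$. Then $\mathrm E_0\ell_u\ell_v=(1-quv)^{-\theta}$ if $quv<1$, and this expectation is infinite otherwise. Moreover, $\mathrm E_0h_j\ell_u=I_ju^j$ and $\mathrm E_0h_jh_k=I_j1\{j=k\}$.*

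Let $G$ denote a finitely supported law for $u$, and put
$$L_G=\int\ell_u\,dG,\qquad m_j=\int u^jdG,\qquad K_\theta(G)=\mathrm E_0L_G\log L_G .$$
If $qu^2<1$ on the support of $G$, Lemma 1 gives
$$\mathrm E_0(L_G-1)^2=\sum_{j\ge1}I_jm_j^2. \tag{2.1}$$
With $\alpha=1/\theta$, the first two coefficients are
$$I_1=\frac{\mu}{1+\mu\alpha},\qquad I_2=\frac{\mu^2}{2}\,\frac{1+\alpha}{(1+\mu\alpha)^2}. \tag{2.2}$$
The Fisher information $I_1$ always decreases with overdispersion. The coefficient $I_2$ need not.

### 2.2 The derivative in the dispersion

Let $\theta<\infty$, and let $o=\mu/\theta$ be the odds. Fix finitely many fold changes $R_l$, and let $v(y)$ be the vector whose entry $v_l(y)$ is the mass of $\mathrm{NB}(\theta oR_l,\theta)$ at $y$. For a continuously differentiable convex function $\Psi$ that is homogeneous of degree one, define
$$F=\sum_y\Psi(v(y)),\qquad b(y,z)=\Psi(v(y))-\nabla\Psi(v(z))^Tv(y)\ge0 .$$

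**Proposition 1.** *Suppose that $\sum_l|\partial_l\Psi(v(y))|\,v_l(y)$ decays geometrically in $y$, locally uniformly in $(\theta,o)$. Along a smooth path $o=o(\theta)$, with $a=-\theta\,d\log o/d\theta$,*
$$\frac{dF}{d\theta}=\sum_{y\ge1}\sum_{k=1}^yc_k(y)\big\{b(y,y-k)-a\,k\,b(y,y-1)\big\},\qquad c_k(y)=\frac{y!\,(\theta)_{y-k}}{k\,(y-k)!\,(\theta)_y}. \tag{2.3}$$

Holding the means fixed corresponds to $a=1$. Each term then compares one jump of length $k$ with $k$ jumps of length one.

### 2.3 A criterion based on one observation

Let
$$\kappa=\sup_{G\ne\delta_0}K_\theta(G)/K_{\theta'}(G),$$
where $G$ ranges over the finitely supported laws with $1+u\in\Lambda$.

**Theorem 1.**

*(i) If $\kappa>1$, then $(\theta,\theta')$ is reversed on $(\mu,\Lambda)$.*

*(ii) If $\kappa<1$ and $q'\sup_{x\in\Lambda}(x-1)^2<1$, then $(\theta,\theta')$ is ordered on $(\mu,\Lambda)$.*

The second condition in (ii) is automatic for $\theta'=\infty$. Hence, unless $\kappa=1$, this number decides the comparison with the Poisson regression over all designs.

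**Remark 1.** The reversal in (i) uses $\mathbf X=\mathbf I_n$ and a finite set $\mathcal B$. If we take the elements of $\mathcal B$ as the columns of a new design, we obtain an equivalent problem with bounded covariates and one nonzero coefficient.

### 2.4 One-sided signals and the fold change

For $R>1$, put $t=(R-1)^2$ and
$$\varphi_\theta(\mu,R)=\log\mathrm E_0\ell_{R-1}^2=-\theta\log(1-qt).$$
Here, $\varphi_\theta=\infty$ if $qt\ge1$, and $\varphi_\infty=\mu t$. The relevant condition is
$$\varphi_\theta(\mu,R)\le\varphi_{\theta'}(\mu,R)<\infty. \tag{2.4}$$
We consider two types of observations.

- (C.1): $X_i^T\beta\le0$ for all $\beta\in\mathcal B$.
- (C.2): $0\le X_i^T\beta\le\log R_i$ for all $\beta\in\mathcal B$, and (2.4) holds at $(\mu_i,R_i)$.

**Theorem 2.**

*(i) If each observation satisfies (C.1) or (C.2), then, for all $n$, $p$, $\mathbf X$ and $\mathcal B$,*
$$\mathcal R_{\theta'}\le\sqrt{\mathcal R_\theta(2-\mathcal R_\theta)}. \tag{2.5}$$

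*(ii) If (2.4) fails, then $(\theta,\theta')$ is reversed on $(\mu,[1,R])$.*

Thus every pair is ordered on $(\mu,(0,1])$. On $(\mu,[1,R])$, a pair is ordered if (2.4) holds and reversed otherwise, with no boundary case left over.

**Corollary 1.** *Let $\mu>0$ be arbitrary. On $(\mu,[1,R])$:*

*(i) if $R\le2$, every pair is ordered;*

*(ii) if $2<R<1+\sqrt2$, the pair $(\theta,\infty)$ is reversed for all small $\theta$ and ordered for all large $\theta$;*

*(iii) if $R\ge1+\sqrt2$, every pair is reversed.*

### 2.5 Weak signals and the baseline mean

We now allow both signs, and assume that the effect on each observation is small.

- (H.1): $|e^{X_i^T\beta}-1|\le\varepsilon$ for all $i$ and all $\beta\in\mathcal B$.
- (H.2): All $\mu_i$ lie in a compact set $\mathcal M\subset(0,\infty)$ on which $I_2(\theta,\cdot)<I_2(\theta',\cdot)$.

**Theorem 3.**

*(i) There is a constant $C=C(\theta,\theta',\mathcal M)$ such that, under (H.1) and (H.2), for all $n$, $p$, $\mathbf X$ and $\mathcal B$,*
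$$\mathcal R_{\theta'}\le\mathcal R_\theta+C\varepsilon .$$
*If $\varepsilon\le1/C$, then (2.5) also holds.*

*(ii) If $I_2(\theta,\mu)>I_2(\theta',\mu)$, then $(\theta,\theta')$ is reversed on $(\mu,[1-\varepsilon,1+\varepsilon])$ for every $\varepsilon\in(0,1)$.*

Note that the error $C\varepsilon$ does not accumulate with $n$. By (2.2), $\partial I_2/\partial\alpha$ has the sign of $1-2\mu-\mu\alpha$, and $I_2(\theta,\mu)-I_2(\infty,\mu)$ has the sign of $1-2\mu-\mu^2\alpha$. This gives the following threshold.

**Corollary 2.** *If $\mu\ge1/2$, each pair is ordered on $(\mu,[1-\varepsilon,1+\varepsilon])$ for all sufficiently small $\varepsilon$. If $\mu<1/2$, then $(\theta,\infty)$ is reversed for every $\varepsilon$ when $\theta>\mu^2/(1-2\mu)$, and is ordered for small $\varepsilon$ when $\theta<\mu^2/(1-2\mu)$.*

**Remark 2.** The mechanism is easy to see at very low counts. When positive and negative effects cancel, the signal shows mainly in the frequency of the value $2$. This value has probability about $(1+1/\theta)(\mathrm EY_i)^2/2$, so overdispersion makes the informative event more frequent.

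## 3. Applications of the comparison results

The alternatives behind Theorem 1(i) are built for the purpose. We first show that the gain also appears in two standard detection problems.

### 3.1 Exact detection risk under a Gaussian design

Let the $X_i$ be independent $N(0,\mathbf I_p)$ vectors, and let
$$Y_i\mid X_i\sim\mathrm{NB}\big(\mu\,e^{X_i^T\beta-\|\beta\|_2^2/2},\theta\big),\qquad \mathcal B=\{\beta:\|\beta\|_0\le d,\ \|\beta\|_2=\rho\}.$$
The intercept keeps $\mathrm EY_i=\mu$ under both hypotheses, so the signal does not change the expected total count. Tests may use $\mathbf X$, and the risk is averaged over $\mathbf X$.

**Theorem 4.** *Fix $\mu>0$ and $\theta\in(0,\infty]$. Let $n,p\to\infty$, with $d\le p$ and $d/\sqrt p\to\infty$. If*
$$\rho^4\Big(\frac{n^2I_1^2}{2p}+nI_2\Big)\to w^2,\qquad 0<w<\infty,$$
*then $\mathcal R_\theta\to2\Phi(-w/2)$, where $\Phi$ is the standard normal distribution function.*

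Suppose that $n/p\to\tau\in[0,\infty)$, and put $\bar\mu=(1+\tau)\mu$. By (2.2),
$$w^2=\lim n\rho^4\cdot\frac{\mu^2}{2}\cdot\frac{1+\tau+\alpha}{(1+\mu\alpha)^2}.$$
Therefore, the NBR has a smaller limiting risk than the Poisson regression if and only if $\bar\mu(2+\mu/\theta)<1$. Such a $\theta$ exists exactly when $\bar\mu<1/2$. The best value is $\theta=\mu/(1-2\bar\mu)$, which multiplies $w^2$ by
$$\frac1{4\bar\mu(1-\bar\mu)}.$$
This factor is unbounded as $\mu\to0$. For example, if $p\gg n$ and $\mu=0.05$, the Poisson regression needs about $5.3$ times as many observations as the NBR with $\theta=1/18$ to reach the same risk.

### 3.2 Sparse signals with a large fold change

Let $\mathbf X=\mathbf I_n$ and $\mu_i\equiv\mu$. Let $\mathcal B$ consist of all vectors with $d=\lceil n^\xi\rceil$ entries equal to $\log R>0$ and the other entries zero. Put
$$\xi_\theta=\frac{\log\{1+\theta/(R\mu)\}}{\log(1+\theta/\mu)}.$$

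**Proposition 2.** *If $\xi_\theta<\xi<1/2$, then $\mathcal R_\theta\to0$ and $\mathcal R_\infty\to1$.*

As $\theta\to0$, we have $\xi_\theta\to1/R$. Thus, for every $R>2$, sufficiently overdispersed data reveal polynomially sparser signals. The reason is that a fold change alters the exponential decay rate of the NB tail. A similar effect is known for sparse mixtures that change a scale parameter; see Cai, Jeng and Jin (2011) and Cai and Wu (2014).

### 3.3 Variable selection and estimation

Zhang and Jia (2022) study the recovery of the support $H=\{j:\beta_j\ne0\}$. Overdispersion can help with this task too. However, it cannot add information about the whole vector $\beta$.

**Theorem 5.**

*(i) Suppose that $I_2(\theta,\mu)>I_2(\theta',\mu)$, and let $\varepsilon\in(0,1)$. There is a sequence of problems satisfying (H.1), with $\mu_i\equiv\mu$, for which*
$$\sup_{\hat H}\inf_{\beta\in\mathcal B}P_\beta(\hat H=H)$$
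*tends to one under $\theta$ and to zero under $\theta'$.*

*(ii) For every design, all baseline means and every finitely supported prior on $\beta$, the conditional entropy of $\beta$ given $(Y_1,\dots,Y_n)$ is nonincreasing in $\theta\in(0,\infty]$.*

In (i), the possible supports are disjoint blocks with unknown signs. The NB data identify the active block, which does not require identifying the signs.

## 4. Conclusions

A larger variance and a smaller Fisher information do not imply that detection is harder in count regression. The expected order holds for decreases of any size, for increases of at most twofold, and for weak signals at baseline means of at least $1/2$. Both numerical thresholds are sharp.

Our results treat $\theta$ and the baseline means as known. If $\theta$ is unknown, excess variance caused by a signal is partly confounded with overdispersion, and the thresholds may change. For two-sided signals of moderate size, Theorem 1 gives a criterion, but we have not evaluated $\kappa$ in closed form. The equality cases in Theorems 1 and 3 also remain open.

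## Appendix S1. Proofs of the main results

We write $f_1(x)=x\log x-x+1$, so that $K_\theta(G)=\mathrm E_0f_1(L_G)$. The constant $C$ may change from line to line. We twice use Theorem 4 of Hoeffding (1963) in the following form. If $D$ is the size of the intersection of two independent uniform $d$-subsets of $\{1,\dots,p\}$, then
$$\mathrm Ex^D\le\{1+(x-1)d/p\}^d\le\exp\{(x-1)d^2/p\},\qquad x\ge1. \tag{S.1}$$

### S1.1 Proof of Lemma 1

Direct calculation gives
$$r_u-1=\frac{(1-q)u}{1+qu},\qquad 1-qr_u=\frac{1-q}{1+qu},\qquad 1-qr_ur_v=\frac{(1-q)(1-quv)}{(1+qu)(1+qv)}. \tag{S.2}$$
Substitute $z=r_ur_v$ in $\mathrm E_0z^Y=\{(1-q)/(1-qz)\}^\theta$; this expectation is finite exactly when $qz<1$. For $\theta=\infty$, use $\mathrm E_0z^Y=e^{\mu(z-1)}$. The other identities follow by comparing Taylor coefficients, because $(1-qx)^{-\theta}=\sum_jI_jx^j$ near zero. ∎

### S1.2 Proof of Proposition 1

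Let $q_l=oR_l/(1+oR_l)$. From the mass function,
$$c_k(y+k)v_l(y+k)=\frac{q_l^k}{k}v_l(y),\qquad\sum_{k=1}^ykc_k(y)=\frac y\theta. \tag{S.3}$$
The second identity is $\sum_{z<y}(\theta)_z/z!=(y/\theta)(\theta)_y/y!$, which follows by induction.

The logarithmic $\theta$-derivative of the generating function of $v_l$ is $\sum_k(q_l^k/k)(z^k-1)$. Together with (S.3), this gives the first equation below. The second is a direct calculation, and is Lemma 2 of Guo (2012):
$$\partial_\theta v(y)=\sum_{k\le y}c_k(y)v(y)-\sum_{k\ge1}c_k(y+k)v(y+k),\qquad o\,\partial_ov(y)=yv(y)-(y+1)v(y+1).$$
Every term on these right-hand sides has its $l$th entry bounded by $C(1+y)v_l(y)$, locally uniformly. The decay assumption therefore permits termwise differentiation of $F$ and rearrangement of the sums. Using $\nabla\Psi(v)^Tv=\Psi(v)$ and shifting the index, we obtain
$$\partial_\theta F=\sum_y\sum_{k\le y}c_k(y)\,b(y,y-k),\qquad o\,\partial_oF=\sum_yy\,b(y,y-1).$$
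Since $dF/d\theta=\partial_\theta F-(a/\theta)\,o\,\partial_oF$, the second identity in (S.3) yields (2.3). ∎

### S1.3 Proof of Theorem 1

(i) Choose $G$ and constants with $K_{\theta'}(G)<k_1<k_2<k_3<K_\theta(G)$. Take $J=\lceil e^{mk_2}\rceil$ blocks of $m$ observations, with $\mathbf X=\mathbf I_{mJ}$ and $m\to\infty$. Under the prior $\pi$, one uniformly chosen block is active. In that block, the $e^{\beta_i}-1$ are independent with law $G$; elsewhere, $\beta_i=0$.

Let $Z_j$ be the product of $L_G(Y_i)$ over block $j$. Under $H_0$, the $Z_j$ are independent with mean one. The likelihood ratio of the mixture is $J^{-1}\sum_jZ_j$. If block $j$ is active, the law of large numbers gives $m^{-1}\log Z_j\to K_\theta(G)$ in probability. The same statements hold under $\theta'$.

Under $\theta$, reject when $\max_jZ_j\ge e^{mk_3}$. The type I error is at most $Je^{-mk_3}\to0$, and the $\pi$-average $\delta_m$ of the type II error tends to zero. Let $\mathcal B$ consist of the points in the support of $\pi$ whose type II error is at most $\sqrt{\delta_m}$. Then $\mathcal R_\theta\to0$, and $\pi(\mathcal B)\ge1-\sqrt{\delta_m}$ by Markov's inequality.

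Under $\theta'$, put $T=e^{mk_1}$. The quantity $e_m=\mathrm E_0'Z_1'1\{Z_1'>T\}$ is the probability that $Z_1'>T$ when block $1$ is active, so $e_m\to0$. The variance of $Z_1'1\{Z_1'\le T\}$ is at most $T$. Hence
$$\mathrm E_0'\Big|J^{-1}\sum_jZ_j'-1\Big|\le2e_m+\sqrt{T/J}\to0 .$$
Conditioning $\pi$ on $\mathcal B$ changes the mixture by at most $\sqrt{\delta_m}$ in total variation. Thus $\mathcal R_{\theta'}\to1$.

(ii) Let $t=\sup_{x\in\Lambda}(x-1)^2$. Because $m_j^2\le t^{j-2}m_2^2$ for $j\ge2$ and $q't<1$, (2.1) gives $\mathrm E_0'(L_G'-1)^2\le C(m_1^2+m_2^2)$. For $j=1,2$, the Cauchy–Schwarz inequality gives
$$(I_j'm_j)^2=\{\mathrm E_0'h_j'(L_G'-1)\}^2\le2\,\mathrm E_0'\{h_j'^2(L_G'+1)\}\;\mathrm E_0'\big(\sqrt{L_G'}-1\big)^2\le CK_{\theta'}(G).$$
The last step uses the boundedness of $\Lambda$ and $(\sqrt x-1)^2\le f_1(x)$. Therefore, $\mathrm E_0'(L_G'-1)^2\le CK_{\theta'}(G)$, uniformly in $G$.

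For $\gamma=1-\delta\in(0,1)$, let
$$f_\gamma(x)=\frac{\gamma x+\delta-x^\gamma}{\gamma\delta}=\int_1^x(x-s)s^{-1-\delta}ds .$$
Since $1-x^{-\delta}\le\delta\log x$, we have $f_\gamma\le f_1/\gamma$. The integral form gives
$$f_\gamma(x)\ge\min(1,x^{-\delta})f_1(x)\ge f_1(x)-\delta(x-1)^2,$$
because $f_1(x)\log x\le x\log^2x\le(x-1)^2$ for $x\ge1$. Choose $\delta$ so small that $1-C\delta\ge\kappa/\gamma$. Then
$$\mathrm E_0'f_\gamma(L_G')\ge(1-C\delta)K_{\theta'}(G)\ge K_\theta(G)/\gamma\ge\mathrm E_0f_\gamma(L_G),$$
that is, $\mathrm E_0'L_G'^{\,\gamma}\le\mathrm E_0L_G^\gamma$. Lemma 2(iii) gives $\mathcal R_{\theta'}\le\mathcal R_\theta^\gamma+\mathcal R_\theta^{1-\gamma}$. ∎

### S1.4 Proof of Theorem 2

(i) Put $A(\theta,\mu)=\mathrm E_0\sqrt{L_G}$. By Lemma 2(iii), it suffices to prove $A(\theta',\mu)\le A(\theta,\mu)$ for each admissible $G$. The mass functions converge in $\ell_1$ to their Poisson limits, so $A$ is continuous up to $\theta=\infty$.

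Apply Proposition 1 with $R_0=1$ and $\Psi(v)=-(v_0\sum_{l\ge1}G_lv_l)^{1/2}$, where $G$ has mass $G_l$ at $R_l-1$. The decay assumption holds because $\sum_l|\partial_l\Psi|v_l=|\Psi|$. Writing $L_y=L_G(y)$, we have $F=-A$ and $b(y,z)=p_0(y)B(L_y,L_z)$, where
$$B(x,z)=\frac{(\sqrt x-\sqrt z)^2}{2\sqrt z}=\sqrt x\,\big\{\cosh\big(\tfrac12\log(z/x)\big)-1\big\} \tag{S.4}$$
is the Bregman divergence of $-\sqrt x$.

*Case (C.1).* Keep the mean fixed, so that $a=1$. The sequence $L_y$ is a positive combination of geometric sequences with ratios $r_u\le1$. Hence it is nonincreasing and log-convex, and $x_k=\frac12\log(L_{y-k}/L_y)$ satisfies $x_k\ge kx_1\ge0$. It follows that $\cosh x_k-1\ge k(\cosh x_1-1)$. Thus every term of (2.3) is nonnegative.

*Case (C.2).* Here the derivative at a fixed mean can have the wrong sign, so we move along a level curve of $\varphi$. Let $\varphi=\varphi_\theta(\mu,R)$. For $\vartheta\ge\theta$, define
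$$q(\vartheta)=\frac{1-e^{-\varphi/\vartheta}}{t},\qquad\mu(\vartheta)=\frac{\vartheta q(\vartheta)}{1-q(\vartheta)},\qquad\mu(\infty)=\frac\varphi t.$$
Then $\mu(\theta)=\mu$. Since $q(\vartheta)$ decreases, it stays in $(0,1)$, and $q(\vartheta)t<1$. Differentiate $-\vartheta\log(1-qt)=\varphi$, and use $dq/d\vartheta=-aq(1-q)/\vartheta$. This gives
$$a=\frac{g(qt)}{1-q},\qquad g(x)=-\frac{(1-x)\log(1-x)}{x}. \tag{S.5}$$
By (S.3), we can rewrite (2.3) as
$$-\frac{dA}{d\vartheta}=\sum_{y\ge0}p_0(y)\Big\{\sum_{k\ge1}\frac{q^k}{k}B(L_{y+k},L_y)-a\sum_{k\ge1}q^kB(L_{y+k},L_{y+k-1})\Big\}.$$
Because $L_{y+k}=\int r_u^k\,\ell_u(y)\,dG(u)$, Lemma 3 shows that each brace is nonnegative. Therefore, $A(\theta',\mu(\theta'))\le A(\theta,\mu)$.

By (2.4), $\varphi_{\theta'}(\mu(\theta'),R)=\varphi\le\varphi_{\theta'}(\mu,R)$, and hence $\mu(\theta')\le\mu$. Binomial thinning with retention probability $\mu(\theta')/\mu$ maps $\mathrm{NB}(\mu(1+u),\theta')$ to $\mathrm{NB}(\mu(\theta')(1+u),\theta')$ for every $u$. A Markov kernel cannot decrease the Hellinger affinity, so $A(\theta',\mu)\le A(\theta',\mu(\theta'))$. This proves (i).

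(ii) We apply Theorem 1(i) to $G=(1-\eta)\delta_0+\eta\delta_{R-1}$ with $\eta$ small. Here, $L_G=1+\eta(\ell_{R-1}-1)$. We have $0\le f_1(1+x)\le x^2$, and $f_1(1+x)/x^2\to1/2$ as $x\to0$. Dominated convergence, or Fatou's lemma when $\varphi_\theta=\infty$, gives
$$2K_\theta(G)/\eta^2\to e^{\varphi_\theta}-1\qquad(\eta\to0).$$
This settles the case $\varphi_{\theta'}<\varphi_\theta\le\infty$.

It remains to treat $\varphi_{\theta'}=\infty$, which forces $\theta'<\infty$. Let $r=r_{R-1}$ and
$$\gamma_\theta=\frac{\log(1/q)}{\log r}=\frac1{1-\xi_\theta}>1 .$$
The function $x\mapsto\log\{1+(e^x-1)/R\}$ is strictly convex and vanishes at zero. Taking $x=\log(1+\theta/\mu)$ shows that $\xi_\theta$, and hence $\gamma_\theta$, is strictly increasing in $\theta$. By (S.2), $q't\ge1$ means $\gamma_{\theta'}\le2$.

Fix $\gamma\in(\gamma_\theta,\gamma_{\theta'})$. Then $\mathrm E_0'\ell_{R-1}'^{\,\gamma}<\infty$ and $f_1(1+x)\le C|x|^\gamma$, so $K_{\theta'}(G)=O(\eta^\gamma)$. Under $\theta$, the first $y$ with $L_G(y)\ge2$ satisfies $y\sim\log(1/\eta)/\log r$. Thus
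$$K_\theta(G)\ge f_1(2)\,p_0(y)=\eta^{\gamma_\theta+o(1)},$$
which exceeds $K_{\theta'}(G)$ for small $\eta$. ∎

### S1.5 Proof of Corollary 1

The value $\varphi_\theta$ is finite exactly when $\theta>\mu(t-1)$. In that range,
$$\varphi_\theta=\int_{\mu(1-t)}^{\mu}\frac{\theta}{\theta+x}\,dx,\qquad\partial_\theta\varphi_\theta=\int_{\mu(1-t)}^{\mu}\frac{x}{(\theta+x)^2}\,dx .$$
If $t\le1$, then $\varphi_\theta$ is always finite and increasing, so (2.4) always holds.

If $t\ge2$, the interval of integration contains $[-\mu,\mu]$. Pairing $x$ with $-x$ shows that the derivative is negative, so (2.4) never holds.

If $1<t<2$, then $\varphi_\theta=\infty$ for small $\theta$. For large $\theta$, we have $\varphi_\theta=\mu t-\mu^2t(1-t/2)/\theta+O(\theta^{-2})<\varphi_\infty$. ∎

### S1.6 Proof of Theorem 3

Let $S\ge1$, and let $f$ satisfy $f''>0$ and $|xf'''(x)|\le Sf''(x)$ on $(0,\infty)$. This class is invariant under $f(x)\mapsto f(cx)$. Let $G$ be supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon\le1/2$.

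The first two $u$-derivatives of $\log\ell_u(y)$ are bounded by $C(1+y)$, uniformly over $|u|\le1/2$ and $\mu\in\mathcal M$. Taylor's formula gives
$$|\log L_G(y)|\le C\varepsilon(1+y),\qquad|L_G(y)-1|\le C(|m_1|+m_2)(1+y)^2e^{C\varepsilon(1+y)}.$$
For $x$ between $1$ and $L_G(y)$, it follows that
$$|f''(x)/f''(1)-1|\le e^{S|\log x|}-1\le CS\varepsilon(1+y)e^{CS\varepsilon(1+y)}.$$
The null laws have a uniformly bounded exponential moment. Expand $f$ to the second order at $1$, and use $\mathrm E_0L_G=1$ and (2.1). When $S\varepsilon$ is small enough, we get
$$\mathrm E_0f(L_G)=f(1)+\tfrac12f''(1)\big\{I_1m_1^2+I_2m_2^2+O(S\varepsilon)(m_1^2+m_2^2)\big\}, \tag{S.6}$$
uniformly in $f$, $G$ and $\mu\in\mathcal M$. The same expansion holds under $\theta'$.

(i) On $\mathcal M$, both $I_1'-I_1$ and $I_2'-I_2$ are bounded below by a positive constant. Hence there is a $c_0>0$ such that $S\varepsilon\le c_0$ implies $\mathrm E_0f(cL_G)\le\mathrm E_0'f(cL_G')$ for all $c>0$ and all $G$.

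We take $C=3/c_0$ in the statement. We may assume that $\varepsilon\le c_0/3$, because the bound is trivial otherwise. The choice $f=-\sqrt x$ has $S=3/2$, and gives (2.5) by Lemma 2(iii).

Next, let $s=c_0/\varepsilon-1\ge2$ and $f(x)=(1+x^s)^{1/s}$, as in the divergences of Österreicher and Vajda (2003). Then $f''(x)=(s-1)x^{s-2}(1+x^s)^{1/s-2}$, so we can take $S=s+1$. Also,
$$\max(1,x)\le f(x)\le(1+1/s)\max(1,x).$$
For every finitely supported prior $\pi$, Lemma 2(ii) gives
$$\mathrm E_0\max(1,L_\pi)\le\mathrm E_0f(L_\pi)\le\mathrm E_0'f(L_\pi')\le\mathrm E_0'\max(1,L_\pi')+2/s .$$
Since $\mathrm E_0\min(1,L_\pi)=2-\mathrm E_0\max(1,L_\pi)$ and $2/s\le3\varepsilon/c_0$, the result follows from Lemma 2(i).

(ii) Let $G$ be uniform on $\{-\eta,\eta\}$, with $\eta\le\varepsilon$. The expansion (S.6) does not use the inequality in (H.2). With $f=f_1$, it gives $K_\theta(G)=\frac12\{I_2+O(\eta)\}\eta^4$, and likewise under $\theta'$. Thus Theorem 1(i) applies for small $\eta$. ∎

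### S1.7 Proof of Theorem 4

Passing to subsequences, we may assume that $nI_1\rho^2/\sqrt{2p}\to w_1$ and $\rho^2\sqrt{nI_2}\to w_2$, where $w_1^2+w_2^2=w^2$. In particular, $n\rho^4=O(1)$ and $n\rho^2=O(\sqrt p)$. Write $u=e^{X^T\beta-\rho^2/2}-1$ for a generic row $X$.

*Upper bound.* We combine count analogues of the two statistics of Ingster, Tsybakov and Verzelen (2010). With $\mathbf h=(h_1(Y_i))_{i\le n}$, let
$$T_1=\frac{\|\mathbf X^T\mathbf h\|_2^2/\|\mathbf h\|_2^2-p}{\sqrt{2p}},\qquad T_2=\frac{\sum_ih_2(Y_i)}{\sqrt{nI_2}},\qquad T=w_1T_1+w_2T_2 .$$
Since $\|\mathbf h\|_2^2/n\to I_1$ in probability, these are defined with probability tending to one. By rotation invariance, their law is the same for all $\beta\in\mathcal B$, so we take $\beta=(\rho,0,\dots,0)^T$.

By Lemma 1, $\mathrm Eh_2(Y)=I_2\mathrm Eu^2=I_2(e^{\rho^2}-1)$. The variance of $h_2(Y)$ tends to $I_2$, and its fourth moment is bounded. Hence $T_2\Rightarrow N(w_2,1)$.

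Similarly, $\mathrm Eh_1(Y_i)X_{i1}=I_1\rho$. The first column of $\mathbf X$ therefore contributes
$$\{nI_1\rho+O_P(\sqrt n)\}^2/\|\mathbf h\|_2^2=nI_1\rho^2+o_P(\sqrt p)$$
to $\|\mathbf X^T\mathbf h\|_2^2/\|\mathbf h\|_2^2$. The other columns contribute a $\chi^2_{p-1}$ variable, independent of the responses and of the first column.

Thus $T\Rightarrow N(w^2,w^2)$ under $H_1$. The same argument gives $T\Rightarrow N(0,w^2)$ under $H_0$. The test $1\{T>w^2/2\}$ has limiting risk $2\Phi(-w/2)$.

*Lower bound.* Draw a uniform support of size $d$, with independent symmetric entries $\pm\rho/\sqrt d$. In each observation, replace $u$ by $\bar u=u1\{|u|\le1/2\}$. This changes the mixture by at most $nP(|u|>1/2)\le Cn\rho^6\to0$ in total variation. Let $\bar L$ be the likelihood ratio of the modified mixture.

Let $\beta_\circ$ be an independent draw, with corresponding $u_\circ$, and put $c=\beta^T\beta_\circ$. By Lemma 1,
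$$\mathrm E_0\bar L^2=\mathrm E\big\{\mathrm E_X(1-q\bar u\bar u_\circ)^{-\theta}\big\}^n .$$
We have $\mathrm E_Xuu_\circ=e^c-1$, and $u=X^T\beta+O(\rho^2)$ in every $L^k$, $k<\infty$. Using $1\{|u|>1/2\}\le16u^4$ for the truncation, we obtain
$$\mathrm E_X\bar u\bar u_\circ=c+O(c^2+\rho^6),\qquad\mathrm E_X\bar u^2\bar u_\circ^2\le\rho^4+2c^2+O(\rho^5),\qquad\mathrm E_X|\bar u\bar u_\circ|^3=O(\rho^6).$$
For $|x|\le1/4$, we have $(1-qx)^{-\theta}\le1+I_1x+I_2x^2+C|x|^3$. Hence
$$\mathrm E_0\bar L^2\le e^{w_2^2+o(1)}\,\mathrm E\exp(nI_1c+Cnc^2).$$
The variable $nc^2\le n\rho^4$ is bounded, and its mean $n\rho^4/p$ tends to zero. For $\lambda\in\{nI_1,2nI_1\}$, we have $\lambda\rho^2/d\to0$, so (S.1) gives
$$\mathrm Ee^{\lambda c}=\mathrm E\cosh^D(\lambda\rho^2/d)\le\exp\{\lambda^2\rho^4/(2p)+o(1)\}.$$
By the Cauchy–Schwarz inequality, $\mathrm Ee^{nI_1c}(e^{Cnc^2}-1)\to0$. Therefore, $\limsup\mathrm E_0\bar L^2\le e^{w^2}$.

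We finish with an $L^2$ argument in the manner of Janson (1995). Let $T_\infty\sim N(0,w^2)$ and $L_\infty=e^{T_\infty-w^2/2}$, so that $\mathrm EL_\infty^2=e^{w^2}$. Under the modified mixture, we still have $T\Rightarrow N(w^2,w^2)$. For bounded continuous $\phi$, this says that $\mathrm E_0\bar L\phi(T)\to\mathrm EL_\infty\phi(T_\infty)$. Expanding the square gives
$$\limsup\mathrm E_0\{\bar L-\phi(T)\}^2\le\mathrm E\{L_\infty-\phi(T_\infty)\}^2 .$$
Take $\phi(x)=\min(e^{x-w^2/2},Q)$ and let $Q\to\infty$. Then $\mathrm E_0\min(1,\bar L)\to\mathrm E\min(1,L_\infty)=2\Phi(-w/2)$. The minimax risk is at least the Bayes risk, which completes the proof. ∎

### S1.8 Proof of Proposition 2

As $y\to\infty$, the tail $P(Y\ge y)$ equals $(1+\theta/\mu)^{-y+o(y)}$ at mean $\mu$, and $\{1+\theta/(R\mu)\}^{-y+o(y)}$ at mean $R\mu$. Choose $\delta>0$ with $(1+\delta)\xi_\theta<\xi$, and reject when
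$$\max_iY_i\ge(1+\delta)\log n/\log(1+\theta/\mu).$$
The type I error is at most $n^{-\delta+o(1)}$. The type II error is at most $\exp\{-n^{\xi-(1+\delta)\xi_\theta+o(1)}\}$. Thus $\mathcal R_\theta\to0$.

For Poisson responses and the uniform prior on $\mathcal B$, Lemma 1 and (S.1) give
$$\mathrm E_0L_\pi^2=\mathrm Ee^{\mu tD}\le\exp\{(e^{\mu t}-1)d^2/n\}\to1 .$$
Thus $\mathcal R_\infty\to1$. ∎

### S1.9 Proof of Theorem 5

(i) Use the construction in S1.3 with the two-point law $G$ from S1.6. The support $H$ is then the active block. Under $\theta$, select the first block with $Z_j\ge e^{mk_3}$, if there is one. Its average error $\delta_m$ tends to zero. Let $\mathcal B$ consist of the points in the support of $\pi$ with error at most $\sqrt{\delta_m}$, so that $\pi(\mathcal B)\to1$.

Under $\theta'$, the $\pi$-average success probability of any selector is at most
$$J^{-1}\mathrm E_0'\max_jZ_j'\le T/J+e_m\to0 .$$
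Since $\pi(\mathcal B)\to1$, its smallest success probability on $\mathcal B$ also tends to zero.

(ii) First consider one observation. In Proposition 1, take $a=1$ and $\Psi(v)=\sum_lG_lv_l\log(v_l/\bar v)$, where $\bar v=\sum_lG_lv_l$. Then $F$ is the mutual information between $l$ and $Y$. The decay assumption holds because $\partial_l\Psi=G_l\log(v_l/\bar v)=O(1+y)$.

Let $\pi_y$ be the posterior law of $l$ given $Y=y$. Since $\pi_{y-k}(l)\propto\pi_y(l)q_l^{-k}$,
$$\frac{b(y,y-k)}{\bar v(y)}=\sum_l\pi_y(l)\log\frac{\pi_y(l)}{\pi_{y-k}(l)}=k\sum_l\pi_y(l)\log q_l+\log\sum_l\pi_y(l)q_l^{-k}.$$
This is convex in $k$ and vanishes at $k=0$. Hence $b(y,y-k)\ge k\,b(y,y-1)$, and $F$ is nondecreasing in $\theta$. The conclusion extends to $\theta=\infty$, because the mass functions converge in $\ell_1$ and the entropy of $\pi_y$ is bounded.

For $n$ observations, change the dispersion of one observation at a time. By the chain rule for mutual information,
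$$\mathrm{MI}(\beta;Y_1,\dots,Y_n)=\mathrm{MI}(\beta;Y_{-i})+\mathrm{MI}(\beta;Y_i\mid Y_{-i}),$$
where $Y_{-i}$ denotes the other responses. The first term does not involve the dispersion of $Y_i$. The second is an average of one-observation informations, each nondecreasing in that dispersion. ∎

## Appendix S2. Assisting lemmas

For a finitely supported prior $\pi$ on $\mathcal B$, let $L_\pi$ be the likelihood ratio of the mixture to the null. Part (ii) of the next lemma is the usual tensorization argument from the comparison of channels, a subject going back to Körner and Marton (1977).

**Lemma 2.** *Call $G$ admissible for observation $i$ if it is finitely supported on $\{e^{X_i^T\beta}-1:\beta\in\mathcal B\}$, and compute $L_G$ at the baseline mean $\mu_i$.*

*(i) $\mathcal R_\theta=\sup_\pi\mathrm E_0\min(1,L_\pi)$.*

*(ii) Let $|f(x)|\le C(1+x)$. If $\mathrm E_0f(cL_G)\le\mathrm E_0'f(cL_G')$ for all $i$, all admissible $G$ and all $c>0$, then $\mathrm E_0f(L_\pi)\le\mathrm E_0'f(L_\pi')$ for all $\pi$.*

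*(iii) Let $0<\gamma<1$. If $\mathrm E_0'L_G'^{\,\gamma}\le\mathrm E_0L_G^\gamma$ for all $i$ and all admissible $G$, then $\mathcal R_{\theta'}\le\mathcal R_\theta^\gamma+\mathcal R_\theta^{1-\gamma}$. If $\gamma=1/2$, then (2.5) holds.*

*Proof.* (i) The sample space is countable, so the tests form a compact convex set in the product topology. The Bayes risk is continuous and affine in the test, and affine in $\pi$. The minimax theorem (Sion (1958)) exchanges the infimum and the supremum. For a fixed $\pi$, the smallest risk is $\mathrm E_0\min(1,L_\pi)$.

(ii) Allow each observation its own dispersion. Given $Y_{-i}$, we have $L_\pi=cL_G(Y_i)$. Here, $c$ is the likelihood ratio of $Y_{-i}$, and $G$ is the posterior law of $e^{X_i^T\beta}-1$ given $Y_{-i}$. Neither depends on the dispersion of $Y_i$, and $Y_i$ is independent of $Y_{-i}$ under $H_0$. Thus changing that dispersion from $\theta$ to $\theta'$ cannot decrease $\mathrm E_0f(L_\pi)$. Repeat for $i=1,\dots,n$.

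(iii) Part (ii) with $f=-x^\gamma$ gives $\mathrm E_0'\min(1,L_\pi')\le\mathrm E_0'L_\pi'^{\,\gamma}\le\mathrm E_0L_\pi^\gamma$. Let $x=\mathrm E_0\min(1,L_\pi)\le\mathcal R_\theta$. Hölder's inequality on $\{L_\pi\le1\}$ and on $\{L_\pi>1\}$ gives $\mathrm E_0L_\pi^\gamma\le x^\gamma+x^{1-\gamma}$. For $\gamma=1/2$, the identity $L_\pi=\min(1,L_\pi)\max(1,L_\pi)$ and the Cauchy–Schwarz inequality give $\mathrm E_0\sqrt{L_\pi}\le\sqrt{x(2-x)}$. Both bounds increase on $[0,1]$, so (i) completes the proof. ∎

**Lemma 3.** *Let $0<q<1$ and $0<qt<1$. Let $B$ and $a$ be as in (S.4) and (S.5). If $L_k=\int r_u^k\,d\nu(u)$ for a nonzero, finitely supported positive measure $\nu$ on $[0,\sqrt t]$, then*
$$\sum_{k\ge1}\frac{q^k}{k}B(L_k,L_0)\ge a\sum_{k\ge1}q^kB(L_k,L_{k-1}). \tag{S.7}$$

*Proof. Step 1: reduction to a quadratic form.* Let $f=-\sqrt x$. Then $f''(s)=\int_s^\infty|f'''(c)|\,dc$, and $B(x,z)=\int_z^x(x-s)f''(s)\,ds$. For $x\ge z$, Fubini's theorem gives
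$$B(x,z)=\frac12\int_0^\infty B_c(x,z)\,|f'''(c)|\,dc,\qquad B_c(x,z)=(x-z)^2-\{(x-c)_+-(z-c)_+\}^2 .$$
Since $L_k$ is nondecreasing, it suffices to prove (S.7) for each $B_c$. Both sides vanish if $L_k$ is constant or $c\le L_0$.

Otherwise, $L_k$ increases strictly to infinity, and there is a unique $k_0\ge1$ with $L_{k_0-1}<c\le L_{k_0}$. We then have
$$(L_i-c)_+-(L_{i-1}-c)_+=z_i(L_i-L_{i-1}),$$
where $z_i=0$ for $i<k_0$, $z_{k_0}=\zeta\in[0,1]$, and $z_i=1$ for $i>k_0$. Moreover, $L_i-L_{i-1}=\int r_u^i\,d\tilde\nu$, where $d\tilde\nu=(1-1/r_u)\,d\nu$ is a positive measure on $(0,\sqrt t]$.

Fix $u,v\in(0,\sqrt t]$, and put $\sigma=qr_ur_v$. By (S.2), $\sigma<1$. Define
$$N(z)=\sum_{k\ge1}\frac{q^k}{k}\sum_{i,j=1}^kz_iz_jr_u^ir_v^j,\qquad M(z)=\sum_{k\ge1}z_k^2\sigma^k .$$
Let $\mathbf 1$ be the sequence of ones. We show that
$$N(\mathbf 1)-N(z)\ge a\{M(\mathbf 1)-M(z)\}. \tag{S.8}$$
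Integrating (S.8) against $\tilde\nu\otimes\tilde\nu$ gives exactly (S.7) for $B_c$.

*Step 2: the complete sums.* Summing the series and using (S.2), we get
$$N(\mathbf 1)=\frac{r_ur_v}{(r_u-1)(r_v-1)}\log\frac{(1-qr_u)(1-qr_v)}{(1-q)(1-\sigma)}=\frac{-r_ur_v\log(1-quv)}{(r_u-1)(r_v-1)},\qquad M(\mathbf 1)=\frac{\sigma}{1-\sigma}.$$
Another use of (S.2) gives $N(\mathbf 1)/M(\mathbf 1)=g(quv)/(1-q)$. The function $g(x)=1-\sum_{j\ge1}x^j/\{j(j+1)\}$ is decreasing, and $uv\le t$. Hence $N(\mathbf 1)\ge aM(\mathbf 1)$.

*Step 3: the truncated sums.* Put $\omega=\zeta^2\sigma^{k_0-1}+(1-\zeta^2)\sigma^{k_0}\le1$. Summing the geometric series gives $M(z)=\omega M(\mathbf 1)$. We claim that $N(z)\le\omega N(\mathbf 1)$. Let
$$W(i_0,j_0)=\sum_{k\ge1}\frac{q^k}{k}\sum_{i=i_0}^kr_u^i\sum_{j=j_0}^kr_v^j,$$
so that $W(1,1)=N(\mathbf 1)$. Shifting all three indices by one gives $W(i_0+1,j_0+1)\le\sigma W(i_0,j_0)$. Since $r_v\ge1$, we also have
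$$\frac1{k+1}\sum_{j=1}^{k+1}r_v^j\le\frac1k\sum_{j=2}^{k+1}r_v^j .$$
Therefore,
$$W(2,1)=\sum_{k\ge1}\frac{q^{k+1}}{k+1}\sum_{i=2}^{k+1}r_u^i\sum_{j=1}^{k+1}r_v^j\le\sigma W(1,1),$$
and similarly $W(1,2)\le\sigma W(1,1)$. Because $\zeta\le(1+\zeta^2)/2$,
$$z_iz_j\le\zeta^2\,1\{i,j\ge k_0\}+\frac{1-\zeta^2}{2}\big(1\{i>k_0,\ j\ge k_0\}+1\{i\ge k_0,\ j>k_0\}\big).$$
It follows that
$$N(z)\le\zeta^2W(k_0,k_0)+\frac{1-\zeta^2}{2}\{W(k_0+1,k_0)+W(k_0,k_0+1)\}\le\omega N(\mathbf 1).$$
Combining Steps 2 and 3,
$$N(\mathbf 1)-N(z)\ge(1-\omega)N(\mathbf 1)\ge a(1-\omega)M(\mathbf 1)=a\{M(\mathbf 1)-M(z)\},$$
which is (S.8). ∎
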